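# Forward performance criteria with unbounded random endowment: necessary and sufficient conditions for uniform BMO solvability of the primal and dual FBSDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Sun and Zariphopoulou described the optimal controls of a forward investor with a bounded random endowment through a primal and a dual forward-backward stochastic differential equation (FBSDE), and solved these systems in special cases. We keep their Brownian market and their standing assumptions, which include a bounded market price of risk and risk tolerance in an interval $[C_l,C_u]\subset(0,\infty)$. We determine all endowments, bounded or not, for which the FBSDEs are solvable from every initial condition with a common BMO bound on the controls. They are the BMO random variables whose risk premium is bounded above. No Markovian structure or restriction on the maturity is needed.

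We also introduce a preference-free index $\lambda(P)$ that measures the unhedgeable liabilities in the endowment $P$. Uniform solvability holds if $\lambda(P)<C_l$, and no BMO solution starts at time zero if $\lambda(P)\ge C_u$. We find the exact threshold whenever the long-range risk aversion is the same at time zero and at maturity. The dual representation of the forward optimized certainty equivalent follows for the whole solvable class.

## 1 Introduction

This paper studies which random endowments can be accommodated by the FBSDE approach to forward performance criteria. These criteria, developed by Musiela and Zariphopoulou (see [17]), are stochastic utilities that are time consistent across horizons.

Liang, Sun and Zariphopoulou [15] added a bounded endowment $P$ to the forward problem and derived a fully coupled quadratic FBSDE with unknowns $(X,Y,Z)$. Their main theorem [15, Theorem 3.1] has two parts. An optimal strategy that satisfies two integrability conditions produces a solution. A solution with $Z$ in BMO produces an optimal strategy. The BMO property matters because it defines admissibility in both the primal and the dual problem.

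The theorem does not assert that such a solution exists. Existence is proved in [15] for complete markets, for exponential criteria in a factor model, and for a Markovian model. The last result needs a sign condition involving the fourth derivative of the criterion, together with either a further structural condition or a short maturity.

For deterministic utilities, the FBSDE goes back to Horst et al. [8]; see also [19]. Fromm and Imkeller [6] solved it in Markovian models with bounded Lipschitz endowments. Mania and Tevzadze [16] obtained solutions for bounded endowments from the duality theory of [18, 20], without a BMO estimate. For exponential preferences the system decouples. Bounded endowments then give BMO solutions [1, 9], and exponentially integrable ones are treated in [10] with a different class of strategies. Fan, Hu and Tang [5] give sufficient conditions for quadratic backward systems whose terminal value is a bounded variable plus a BMO integral, without a coupled forward equation. We know of no earlier necessary and sufficient condition on the endowment for BMO solvability of the coupled system.

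### 1.1 Main contributions

All results are proved under the standing assumptions of [15], recalled in Assumption 2.1.

*An exact solvability criterion.* Call $P$ regular if the primal FBSDE is solvable from every initial time and wealth, with a common bound on the BMO norm of $Z$. Theorem 3.3 shows that $P$ is regular if and only if $P\in BMO$ and, for some constant $K$, the investor always weakly prefers $P$ to the cash amount $\mathbb E[P|\mathcal F_t]-K$. The same criterion applies to the dual FBSDE, and BMO solutions are unique. Every bounded endowment is regular. Theorem 3.2 also removes the two integrability conditions from [15, Theorem 3.1] and extends it to every endowment with finite value.

*A sharp threshold.* Split $P$ into a bounded payoff, a hedgeable part, an income stream and a liability stream. Let $\lambda(P)$ be the infimum, over all splittings, of the uniform bound on the expected outstanding liability. Theorem 4.3 gives
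$$\gamma_T\,\lambda(P)<1\quad\Longrightarrow\quad P\text{ is regular}\quad\Longrightarrow\quad\gamma_0\,\lambda(P)<1,$$
where $\gamma_s$ is the long-range risk aversion at time $s$. Thus the threshold is exact when $\gamma_0=\gamma_T$. An example at the threshold has a finite value and no admissible optimal strategy.

Our results do not contain the Markovian result [15, Theorem 4.4], which allows the terminal condition to depend on wealth and yields a bounded $Z$.

The idea of transferring regularity from one martingale measure to the optimal one appears in Delbaen et al. [3] and in Kramkov and Weston [13]. Steps 3 and 4 of our existence proof are an additive counterpart of the argument in [13], which concerns utilities on the half-line without endowment. The closure argument in Step 5 is of the kind used in [20]. Our formula for $\lambda$ is a one-sided relative, with an exact constant, of the Garnett–Jones theorem [7, 22] and of the decompositions of BMO in [2, 21].

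Section 2 fixes the setting. Section 3 contains the solvability criterion and Section 4 the threshold. Section 5 treats the forward optimized certainty equivalent, and Section 6 concludes. Proofs are collected in the appendices.

## 2 Background results

### 2.1 The incomplete market

Let $W=(W^1,W^2)$ be a Brownian motion with augmented filtration $(\mathcal F_t)$. Fix a maturity $T>0$ and a bounded progressive market price of risk $\theta$. We write $\mathbb E_t$ for the generalized conditional expectation given $\mathcal F_t$, and $L^0(\mathcal F_t)$ for the real $\mathcal F_t$-measurable random variables.

For progressive $\pi$ and $q$ with square-integrable paths, the trading gains and the state price density are
$$G^\pi_{t,s}=\int_t^s\pi_r(\theta_r\,dr+dW^1_r),\qquad M^{t,q}_s=\exp\Big(-\int_t^s(\theta_r\,dW^1_r+q_r\,dW^2_r)-\frac12\int_t^s(\theta_r^2+q_r^2)\,dr\Big).$$
For a progressive process $\phi$ on $[t,T]$ and for $P\in L^2(\mathcal F_T)$, set
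$$\|\phi\|_{BMO}^2=\sup_{t\le s\le T}\Big\|\mathbb E_s\int_s^T|\phi_r|^2dr\Big\|_\infty,\qquad \|P\|_{BMO}^2=\sup_{0\le s\le T}\big\|\mathbb E_s|P-\mathbb E_sP|^2\big\|_\infty .$$
By path continuity, taking the suprema over stopping times gives the same numbers. We write $P\in BMO$ if $P\in L^2$ and $\|P\|_{BMO}<\infty$.

As in [15], the admissible controls of both problems are the real processes with finite BMO norm. We denote this set by $\mathcal A_{[t,T]}$. For $q\in\mathcal A_{[t,T]}$, let $d\mathbb Q^q=M_T^{t,q}d\mathbb P$, with conditional expectations $\mathbb E^q_s$. In particular, $\mathbb Q^0$ is the minimal martingale measure.

### 2.2 Forward performance criteria and their convex dual

Let $U(t,x)$, $x\in\mathbb R$, be a forward performance process. We use that it is progressive, integrable, strictly increasing and strictly concave in $x$, and self-generating:
$$U(t,x)=\operatorname*{ess\,sup}_{\pi\in\mathcal A_{[t,T]}}\mathbb E_t\,U(T,x+G^\pi_{t,T}).\tag{2.1}$$
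Its conjugate is $\tilde U(t,z)=\sup_x(U(t,x)-xz)$, and $I(t,\cdot)=-\tilde U_z(t,\cdot)$ is the inverse of $U_x(t,\cdot)$. The following assumption, taken from [15, Section 2.2], is in force throughout.

**Assumption 2.1.**

(i) We have $dU(t,x)=\beta(t,x)\,dt+\alpha(t,x)^\top dW_t$, where
$$\beta=\tfrac12U_{xx}\,\bar\pi^2,\qquad \bar\pi:=-\frac{U_x\theta+\alpha^1_x}{U_{xx}}.$$
The equation $dX_s=\bar\pi(s,X_s)(\theta_s\,ds+dW^1_s)$ has a strong solution from every initial point $(t,x)$.

(ii) $U$ and $\tilde U$ are three times continuously differentiable in space and are $\mathcal K^{2,\delta}_{loc}$-semimartingales for some $\delta\in(0,1]$, in the sense of [15, Appendix A].

(iii) There are positive constants $C_l,C_u,C_\alpha$ such that
$$C_l\le-\frac{U_x}{U_{xx}}\le C_u,\qquad\Big|\frac{\alpha^i_x}{U_{xx}}\Big|\le C_\alpha,\quad i=1,2.$$

Part (ii) is used only to apply the Itô–Ventzel formula to $I$ and to $U_x$, whose characteristics are $(\beta_x,\alpha_x)$.

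For every $\gamma>0$, the exponential criterion
$$U^\gamma(t,x)=-\exp\Big(-\gamma x+\frac12\int_0^t\theta_r^2\,dr\Big)\tag{2.2}$$
satisfies the assumption with $\alpha=0$ and $C_l=C_u=1/\gamma$.

## 3 Forward performance criteria with unbounded random endowment

For $P\in L^0(\mathcal F_T)$ and $\xi,\eta\in L^0(\mathcal F_t)$ with $\eta>0$, the primal and dual problems are
$$u^P(t,\xi)=\operatorname*{ess\,sup}_{\pi\in\mathcal A_{[t,T]}}\mathbb E_t\,U(T,\xi+G^\pi_{t,T}+P),\tag{3.1}$$
$$\tilde u^P(t,\eta)=\operatorname*{ess\,inf}_{q\in\mathcal A_{[t,T]}}\mathbb E_t\big[\tilde U(T,\eta M^{t,q}_T)+\eta M_T^{t,q}P\big].\tag{3.2}$$
The expectations in (3.1) are well defined in $[-\infty,\infty)$ by Lemma B.2. Those in (3.2) are well defined in all cases where we use them; see Appendix C.1.

### 3.1 The primal and dual FBSDEs

For $z=(z^1,z^2)$, with all derivatives evaluated at $(s,x)$, put
$$f(s,x,z)=-z^1\theta_s+\frac{\frac12U_{xxx}|z^2|^2+\alpha^2_{xx}z^2}{U_{xx}},\qquad \bar q(s,x,z^2)=-\frac{U_{xx}z^2+\alpha^2_x}{U_x}.$$
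The primal FBSDE of [15] on $[t,T]$ is
$$\begin{cases}dX_s=\big(\bar\pi(s,X_s+Y_s)-Z^1_s\big)(\theta_s\,ds+dW^1_s),&X_t=\xi,\\ dY_s=-f(s,X_s+Y_s,Z_s)\,ds+Z_s^\top dW_s,&Y_T=P.\end{cases}\tag{3.3}$$
When the derivatives of $\tilde U$ are expressed through those of $U$, the dual FBSDE of [15] reads
$$\begin{cases}dD_s=-D_s\big(\theta_s\,dW^1_s+\bar q(s,I(s,D_s),Z_s^2)\,dW^2_s\big),&D_t=\eta,\\ dY_s=-f(s,I(s,D_s),Z_s)\,ds+Z_s^\top dW_s,&Y_T=P,\end{cases}\tag{3.4}$$
with $D>0$. The substitution $D_s=U_x(s,X_s+Y_s)$ turns either system into the other (Lemma B.1). The controls attached to a solution are
$$\pi_s=\bar\pi(s,X_s+Y_s)-Z^1_s,\qquad q_s=\bar q(s,X_s+Y_s,Z^2_s).\tag{3.5}$$
By Assumption 2.1(iii), a BMO bound on $Z$ is equivalent to BMO bounds on both $\pi$ and $q$.

**Definition 3.1.** A solution of (3.3) or (3.4) is *admissible* if $\|Z\|_{BMO}<\infty$. The endowment $P$ is *regular* for $U$ if there is a constant $c$ such that, for every $t\in[0,T]$ and $\xi\in L^0(\mathcal F_t)$, system (3.3) has a solution with $\|Z\|_{BMO}\le c$.

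### 3.2 Optimal policy characterization

The necessity part of [15, Theorem 3.1] assumes square integrability of the optimal marginal utility and uniform integrability of certain difference quotients. Neither is needed, and $P$ need not be bounded.

**Theorem 3.2.** *Let $P\in L^0(\mathcal F_T)$, $t\in[0,T]$ and $\xi\in L^0(\mathcal F_t)$.*

*(i) If $u^P(t,\xi)>-\infty$ a.s. and $\pi\in\mathcal A_{[t,T]}$ is optimal in (3.1), then (3.3) has a solution with $X=\xi+G^\pi_{t,\cdot}$, and $\pi$ is given by (3.5).*

*(ii) Each of (3.3) and (3.4) has at most one admissible solution from a given initial condition. For such a solution, with $\xi=X_t$ and $\eta=D_t$, the controls (3.5) are the unique optimizers of (3.1) and (3.2), and*
$$u^P(t,\xi)=\tilde u^P(t,\eta)+\xi\eta .$$

### 3.3 The solvability criterion

Our first main result identifies the regular endowments.

**Theorem 3.3.** *Under Assumption 2.1, the following are equivalent for $P\in L^0(\mathcal F_T)$.*

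*(a) $P$ is regular.*

*(b) There is a constant $c$ such that, for every $t\in[0,T]$ and every positive $\eta\in L^0(\mathcal F_t)$, system (3.4) has a solution with $\|Z\|_{BMO}\le c$.*

*(c) $P\in BMO$, and there is a constant $K$ such that*
$$u^P(t,x)\ge U(t,x+\mathbb E_tP-K)\quad\text{a.s., for every }(t,x)\in[0,T]\times\mathbb R.\tag{3.6}$$

*In that case all admissible solutions satisfy*
$$\|Z\|_{BMO}+\sup_{t\le s\le T}\|Y_s-\mathbb E_sP\|_\infty\le C,$$
*where $C$ depends only on $K$, $\|P\|_{BMO}$, $T$, $\|\theta\|_\infty$, $C_l$, $C_u$ and $C_\alpha$.*

**Remark 3.4.** For bounded $P$, property (2.1) gives (3.6) with $K=2\|P\|_\infty$. Hence, in the setting of [15, Theorem 3.1], both FBSDEs always have exactly one admissible solution, and both optimization problems have an optimizer. We assume no bound on $U_{xxx}/U_{xx}$ or $\alpha^2_{xx}/U_{xx}$, although these are coefficients of the driver $f$.

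## 4 Solving the primal and dual FBSDEs below a liability threshold

Condition (3.6) involves the value function. We now separate the roles of the endowment and the preferences.

### 4.1 The liability index

Let $\mathcal I$ be the set of continuous, adapted, nondecreasing processes $A$ with $A_0=0$ and
$$\|A\|_*:=\sup_{0\le s\le T}\|\mathbb E_s[A_T-A_s]\|_\infty<\infty .$$

**Definition 4.1.** The *liability index* $\lambda(P)\in[0,\infty]$ is the infimum of $\|L\|_*$ over all decompositions
$$P=B+\int_0^Th_r\,dW^1_r+A_T-L_T,\qquad B\in L^\infty(\mathcal F_T),\quad h\in\mathcal A_{[0,T]},\quad A,L\in\mathcal I.\tag{4.1}$$

Here $A$ is an income stream and $L$ a liability stream. The index is subadditive and positively homogeneous, and it depends on neither $U$ nor $\theta$.

**Proposition 4.2.** *We have $\lambda(P)<\infty$ if and only if $P\in BMO$. In that case $\lambda(P)\le\sqrt2\,\|P\|_{BMO}$, and $1/\lambda(P)$ is the supremum of those $\gamma>0$ for which some $h\in\mathcal A_{[0,T]}$ satisfies*
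$$\sup_{0\le s\le T}\Big\|\mathbb E_s\exp\Big(-\gamma\Big(P-\mathbb E_sP+\int_s^Th_r\,dW^1_r\Big)\Big)\Big\|_\infty<\infty .\tag{4.2}$$

Consequently, $\{\lambda=0\}$ is a closed convex cone in $BMO$. By definition it contains $L^\infty$ and every $A_T$ with $A\in\mathcal I$. By (4.2) and (A.1), it contains all admissible gains $G^h_{0,T}$. It also contains every $\Phi(W)$ with $\Phi$ Lipschitz for the uniform norm on paths, because
$$|\Phi(W)-\Phi(W_{\cdot\wedge s})|\le C\sup_{s\le r\le T}|W_r-W_s|.$$

### 4.2 The threshold

Define the *long-range risk aversion* $\gamma_s$ as the infimum of those $\gamma$ for which there is a constant $C$ such that, a.s.,
$$U_x(s,x-y)\le Ce^{\gamma y}\,U_x(s,x)\qquad\text{for all }x\in\mathbb R,\ y\ge0.$$
Assumption 2.1(iii) gives $1/C_u\le\gamma_s\le1/C_l$.

**Theorem 4.3.** *Let Assumption 2.1 hold and let $P\in L^0(\mathcal F_T)$.*

*(i) If $\gamma_T\lambda(P)<1$, and in particular if $\lambda(P)<C_l$, then $P$ is regular.*

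*(ii) If $\lambda(P)\ge C_u$, then neither (3.3) nor (3.4) has an admissible solution on $[0,T]$, for any initial value.*

*(iii) If $P$ is regular, then $\gamma_0\lambda(P)<1$.*

*In particular, if $\gamma_0=\gamma_T$, then $P$ is regular if and only if $\lambda(P)<1/\gamma_0$.*

The equality $\gamma_0=\gamma_T$ holds for all exponential criteria. It also holds for the criteria
$$U(s,x)=M^{0,q}_s\,v(x-G^h_{0,s}),$$
where $q$ and $h$ are bounded and $v$ is any smooth utility with risk tolerance in $[C_l,C_u]$. For instance, if $v'(x)=\exp(-x-\frac12\sin x)$, then $C_l=2/3$ and $C_u=2$, while the exact threshold is $1$.

Part (i), together with part (ii) applied to (2.2), gives a statement across preferences.

**Corollary 4.4.** *Let $c>0$. An endowment is regular for every criterion satisfying Assumption 2.1 with $C_l\ge c$ if and only if $\lambda(P)<c$. It is regular for every criterion satisfying Assumption 2.1 if and only if $\lambda(P)=0$.*

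### 4.3 The critical case

At the threshold, even the primal optimizer can fail to exist.

**Proposition 4.5.** *Let $\theta=0$, $U(t,x)=-e^{-x}$ and $T=1/2$. There is an endowment $P\le0$ with $\lambda(P)=1$ such that $u^P(0,0)$ is finite and is not attained in $\mathcal A_{[0,T]}$. The endowment $aP$ is regular for every $a\in[0,1)$.*

## 5 Forward optimized certainty equivalent

The forward optimized certainty equivalent of [15, Definition 5.1] is
$$F(t,P;\eta)=\operatorname*{ess\,sup}_{\xi\in\bigcap_{p\ge1}L^p(\mathcal F_t)}\big(u^P(t,\xi)-\xi\eta\big).$$
Its dual representation in [15, Theorem 5.2] requires $P$ to be bounded and assumes that (3.4) has an admissible solution. Theorem 3.3 supplies that solution and enlarges the domain.

**Corollary 5.1.** *Let $P$ be regular, for example bounded or with $\lambda(P)<C_l$. Let $\eta\in L^0(\mathcal F_t)$ be positive, and let $(D,Y,Z)$ be the admissible solution of (3.4). Then*
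$$F(t,P;\eta)=\tilde u^P(t,\eta)=\mathbb E_t\big[\tilde U(T,D_T)+D_TP\big]$$
*and*
$$\big|F(t,P;\eta)-\tilde U(t,\eta)-\eta Y_t\big|\le(C_u-C_l)\,\eta .$$

For exponential criteria the right-hand side vanishes, and we recover the identity found in [15, Section 5.3].

## 6 Conclusions

Under Assumption 2.1, the primal and dual FBSDEs are uniformly solvable in BMO exactly for the BMO endowments whose risk premium is bounded above. When $\gamma_0=\gamma_T$, this reduces to the inequality $\gamma_0\lambda(P)<1$.

If $\gamma_0<\gamma_T$, Theorem 4.3 does not decide the range $1/\gamma_T\le\lambda(P)<1/\gamma_0$, and one must check (3.6). Endowments outside $BMO$ admit no admissible solution on $[0,T]$. They call for other classes of controls, which we have not considered.

## Appendices

Below, $C$ is a deterministic constant that may change from line to line. It may depend on the model and on the bounds assumed in the statement being proved. It never depends on the time or on the initial condition.

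### A. Facts on BMO martingales

We use the following standard results.

**Energy inequality** ([4, Chapter VI]). If $A\in\mathcal I$ and $\|A\|_*\le c$, then $\mathbb E_s(A_T-A_s)^n\le n!\,c^n$ for all $n$. Hence $\mathbb E_se^{\gamma(A_T-A_s)}\le(1-\gamma c)^{-1}$ for $0\le\gamma c<1$.

Suppose $\|h\|_{BMO}\le c$. The Burkholder–Davis–Gundy inequality then bounds every $\mathcal F_s$-conditional moment of $\int_s^Th\,dW^i$, $G^h_{s,T}$ and $\log M^{s,h}_T$. The same holds for $P-\mathbb E_sP$ when $P\in BMO$. Since $|h\theta|\le\varepsilon h^2+\theta^2/(4\varepsilon)$, we also have
$$\mathbb E_s\exp\Big(k\int_s^T|h_r\theta_r|\,dr\Big)\le C_k\qquad\text{for every }k>0.\tag{A.1}$$

**Reverse Hölder inequality** ([12, Theorems 2.3 and 3.1]). If $\|q\|_{BMO}\le c$, then $M^{s,q}$ is a martingale and
$$\mathbb E_s\big[(M^{s,q}_T)^p\big]\le C,\tag{A.2}$$
where $p>1$ and $C$ depend only on $c$, $T$ and $\|\theta\|_\infty$.

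**Change of measure** ([12, Theorem 3.6]). For such $q$, the BMO norms computed under $\mathbb P$ and $\mathbb Q^q$ are equivalent, with constants depending on the same quantities. This also follows from the two preceding facts and Hölder's inequality, used once under each measure. In particular,
$$\mathbb E^q_s\,G^\pi_{s,T}=0\qquad\text{for all admissible }\pi\text{ and }q.\tag{A.3}$$

**Martingale representation** ([11, Theorem III.5.24]). Every $\mathbb Q^q$-martingale is its initial value plus a stochastic integral with respect to the $\mathbb Q^q$-Brownian motion $(W^1+\int\theta\,dr,\ W^{2,q})$, where $W^{2,q}=W^2+\int q\,dr$.

### B. Auxiliary lemmas

The first lemma restates the change of variables of [15, Section 3] in the form we need.

**Lemma B.1.** *The following objects determine one another: a solution of (3.3); a solution of (3.4); and a quadruple $(\xi,\eta,\pi,q)$, where $\pi$ and $q$ are progressive with square-integrable paths, such that*
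$$U_x(T,\xi+G^\pi_{t,T}+P)=\eta M_T^{t,q}.\tag{B.1}$$
*The correspondence is given by (3.5), $X=\xi+G^\pi_{t,\cdot}$ and $D=\eta M^{t,q}=U_x(\cdot,X+Y)$.*

*Proof.* By the Itô–Ventzel formula, $\Xi$ is an Itô process if and only if $D_s=U_x(s,\Xi_s)$ is one. If $d\Xi=b\,ds+\nu^\top dW$, then
$$dD=\big(\beta_x+U_{xx}b+\tfrac12U_{xxx}|\nu|^2+\alpha_{xx}^\top\nu\big)ds+(\alpha_x+U_{xx}\nu)^\top dW.$$
Differentiating $\beta$ gives $\beta_x=-\bar\pi\,(U_{xx}\theta+\alpha^1_{xx})-\frac12U_{xxx}\bar\pi^2$. Comparing coefficients, we find that $dD=-D(\theta\,dW^1+q\,dW^2)$ holds if and only if $q=\bar q(s,\Xi,\nu^2)$ and
$$d\Xi=\bar\pi(s,\Xi)(\theta\,ds+dW^1)-f\big(s,\Xi,(0,\nu^2)\big)\,ds+\nu^2\,dW^2.\tag{B.2}$$
With $\Xi=X+Y$ and $\nu^2=Z^2$, equation (B.2) is the sum of the two equations in (3.3). Any two of these three equations therefore imply the third.

Thus a solution of (3.3) yields (3.4) and (B.1). Given a solution of (3.4), put $\Xi=I(\cdot,D)$ and $X=\Xi-Y$. Given (B.1), put $\Xi=I(\cdot,\eta M^{t,q})$, $Y=\Xi-X$ and $Z=(\bar\pi(\cdot,\Xi)-\pi,\nu^2)$. In both cases (3.3) follows. ∎

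Integrating Assumption 2.1(iii) gives
$$e^{y/C_u}\le\frac{U_x(s,x-y)}{U_x(s,x)}\le e^{y/C_l},\qquad y\ge0.\tag{B.3}$$
For $\zeta\in L^0(\mathcal F_s)$, put
$$\Lambda_s(\zeta)=|\log U_x(T,\zeta)-\log U_x(s,\zeta)|.$$

**Lemma B.2.** *For every $k>0$, we have $\mathbb E_se^{k\Lambda_s(\zeta)}\le C_k$, uniformly in $s$ and $\zeta$. Moreover, $U(s,\infty)$ is finite and is a martingale on $[0,T]$.*

*Proof.* Let $X$ solve the equation in Assumption 2.1(i) from $(s,x)$. Then $(X,0,0)$ solves (3.3) with $P=0$, and its controls (3.5) are bounded by constants of the model. By (B.1) and (B.3),
$$\Lambda_s(x)\le|\log M^{s,q}_T|+|G^\pi_{s,T}|/C_l.$$
This proves the bound for constant $\zeta$, hence for countably valued $\zeta$. Fatou's lemma extends it to all $\zeta$.

By (B.3), $0\le U(s,\infty)-U(s,0)\le C_uU_x(s,0)$. So $U(s,\infty)$ is finite, and $U(T,\infty)$ is integrable by the first part. From (2.1),
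$$\mathbb E_sU(T,x)\le U(s,x)\le\mathbb E_sU(T,\infty).$$
Letting $x\to\infty$ gives the martingale property. ∎

Subtracting this martingale from $U$ changes neither the FBSDEs nor the validity of any statement above. **From now on we assume $U(s,\infty)=0$.** Then $U<0$, and integration of (B.3) gives
$$C_lU_x\le|U|\le C_uU_x.\tag{B.4}$$
It follows that (B.3) also holds with $|U|$ in place of $U_x$. Put $\kappa=C_u\log(C_u/C_l)$.

We record one more consequence of (B.3). If $\zeta\in L^0(\mathcal F_s)$, $\Xi\in L^0(\mathcal F_T)$ and $m=U_x(T,\Xi)/U_x(s,\zeta)$, then
$$(\Xi-\zeta)^\pm\le C_u\big((\log m)^\mp+\Lambda_s(\zeta)\big),\qquad(\log m)^-\le\frac{(\Xi-\zeta)^+}{C_l}+\Lambda_s(\zeta).\tag{B.5}$$

**Lemma B.3.** *If a solution on $[t,T]$ has $\|Z\|_{BMO}\le c$, then $\mathbb E_s|P-Y_s|^2\le C$, and hence $|Y_s-\mathbb E_sP|\le C$, for all $s\in[t,T]$. If $t=0$, then $P\in BMO$.*

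*Proof.* Let $\Xi=X+Y$. Then
$$P-Y_s=\Xi_T-\Xi_s-G^\pi_{s,T}.\tag{B.6}$$
By (B.5), $|\Xi_T-\Xi_s|\le C_u(|\log M^{s,q}_T|+\Lambda_s(\Xi_s))$. Appendix A and Lemma B.2 bound the conditional second moments of all these terms. If $t=0$, then $Y_0$ is constant, so $P\in L^2$ and $\|P\|_{BMO}\le C$. ∎

**Lemma B.4.** *Let $\Xi\in L^0(\mathcal F_T)$ satisfy $\mathbb E_t|U(T,\Xi)|<\infty$. Suppose that*
$$\mathbb E_tU(T,\Xi+G^h_{t,T})\le\mathbb E_tU(T,\Xi)$$
*whenever $h$ and $G^h_{t,\cdot}$ are bounded. Then $U_x(T,\Xi)=\eta M_T^{t,q}$ for some positive $\eta\in L^0(\mathcal F_t)$ and some $q$ for which $M^{t,q}$ is a martingale.*

*Proof.* By (B.4), $\eta=\mathbb E_tU_x(T,\Xi)$ is positive and finite. The positive martingale $M_s=\mathbb E_s[U_x(T,\Xi)/\eta]$ satisfies $dM=-M(\vartheta\,dW^1+q\,dW^2)$ for some $\vartheta$ and $q$.

Replace $h$ by $\pm\varepsilon h$ and let $\varepsilon\downarrow0$. By (B.3), the difference quotients are dominated by a constant times $U_x(T,\Xi)$. Hence $\mathbb E[M_TG^h_{t,T}]=0$.

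Now take $h=\operatorname{sgn}(\theta-\vartheta)$ until the first time $\sigma_n$ at which $M+|G^h_{t,\cdot}|+\int_t^\cdot(\vartheta^2+q^2)\,dr$ reaches $n$, and $h=0$ afterwards. Here and below, hitting times are capped at $T$. Integration by parts gives
$$0=\mathbb E[M_{\sigma_n}G^h_{t,\sigma_n}]=\mathbb E\int_t^{\sigma_n}M_r|\theta_r-\vartheta_r|\,dr.$$
Letting $n\to\infty$ shows that $\vartheta=\theta$. ∎

### C. Proofs

#### C.1 Proof of Theorem 3.2

**Part (i).** Apply Lemma B.4 to $\Xi=\xi+G^\pi_{t,T}+P$, and then Lemma B.1.

**Part (ii).** The verification argument is the usual one, as in [15]. Consider an admissible solution. By (B.4), $\mathbb E_t|U(T,X_T+P)|\le C_u\eta$. For $\xi'\in L^0(\mathcal F_t)$ and admissible $\pi'$, concavity and (A.3) give
$$\mathbb E_tU(T,\xi'+G^{\pi'}_{t,T}+P)\le\mathbb E_tU(T,X_T+P)+\eta(\xi'-\xi).\tag{C.1}$$
Taking $\xi'=\xi$ shows that $\pi$ is optimal. By strict concavity, equality forces $G_{t,T}^{\pi'}=G_{t,T}^\pi$, and so $\pi'=\pi$.

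For admissible $q'$, the definition of $\tilde U$ gives
$$\tilde U(T,\eta M_T^{t,q'})+\eta M_T^{t,q'}P\ge U(T,X_T+P)-\eta M_T^{t,q'}X_T.$$
Equality holds a.s. exactly when $\eta M^{t,q'}_T=D_T$, that is, when $q'=q$. The right-hand side is conditionally integrable, with conditional mean $u^P(t,\xi)-\xi\eta$. This shows that (3.2) is well defined and proves the dual assertions.

Now take two admissible solutions on $[t,T]$, and mark the second by primes. By (A.3),
$$\mathbb E_t[(D_T-D_T')(X_T'-X_T)]=(\eta-\eta')(\xi'-\xi).$$
The function $(a,b)\mapsto(a-b)\log(a/b)$ is convex and nonnegative. Jensen's inequality and (B.3) therefore give
$$C_l(\eta-\eta')\log\frac\eta{\eta'}\le C_l\,\mathbb E_t\Big[(D_T-D_T')\log\frac{D_T}{D_T'}\Big]\le(\eta-\eta')(\xi'-\xi).\tag{C.2}$$
If $\xi=\xi'$ or $\eta=\eta'$, then $D_T=D_T'$, and so $X_T=X_T'$. Since $D_s=\mathbb E_sD_T$ and $X_s=\mathbb E^0_sX_T$, the two solutions coincide. ∎

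#### C.2 Proof of Theorem 3.3

**(a) implies (b).** Fix $t$, and let $\eta(\xi)$ be the value of $D_t$ for the admissible solution started from $\xi$. By (C.2),
$$|\log\eta(\xi)-\log\eta(\xi')|\le|\xi-\xi'|/C_l.$$
Hence the map $x\mapsto\log\eta(x)$, restricted to rational $x$, extends a.s. to an $\mathcal F_t$-measurable Lipschitz function $\varphi$ on $\mathbb R$. The same inequality gives $\log\eta(\xi)=\varphi(\xi)$ for every $\xi\in L^0(\mathcal F_t)$.

Since $\eta(x)=U_x(t,x+Y_t)$, Lemma B.3 and (B.3) show that $\varphi(x)\to\mp\infty$ as $x\to\pm\infty$. Given a positive $\eta\in L^0(\mathcal F_t)$, the variable $\xi=\min\{x:\varphi(x)=\log\eta\}$ is therefore finite and $\mathcal F_t$-measurable. By Lemma B.1, the solution started from $\xi$ gives the required solution of (3.4).

**(b) implies (c).** By Lemma B.3, $P\in BMO$, and all the solutions in (b) satisfy $|Y_t-\mathbb E_tP|\le C_0$ for one constant $C_0$. Given $(t,x)$, put $\zeta=x+\mathbb E_tP-C_0$ and start (3.4) from $\eta=U_x(t,\zeta)$. The corresponding initial wealth is $\xi=\zeta-Y_t\le x$. By (B.4),
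$$-u^P(t,x)\le-u^P(t,\xi)\le C_u\eta\le\frac{C_u}{C_l}|U(t,\zeta)|\le|U(t,\zeta-\kappa)|.$$
This is (3.6) with $K=C_0+\kappa$.

**(c) implies (a).** Fix $t$ and $\xi\in L^0(\mathcal F_t)$. We construct $\pi$ and $q$ that satisfy (B.1) and have BMO norms at most $C$. Write $\ell(x)=-U(T,x)$, with $\ell(\infty)=0$, and $J=-u^P(t,\xi)$. On $\{\xi\ge x\}$ we have $J\le-u^P(t,x)$, so $J$ is finite by (3.6).

*Step 1. A minimizing sequence converges.* Admissible strategies can be pasted along sets in $\mathcal F_t$. Hence there are $\pi^n\in\mathcal A_{[t,T]}$ such that, with
$$X^n=\xi+G^{\pi^n}_{t,\cdot},\qquad\Xi^n=X_T^n+P,\qquad J_n=\mathbb E_t\ell(\Xi^n),$$
we have $J_n\downarrow J$. The sets $\Omega_k=\{J_k\le k,\ |\xi|\le k\}\in\mathcal F_t$ increase a.s. to $\Omega$.

Let $a<b$ and $d=\min(b-a,1)$. On $[a,a+1]$, both $|\ell'|$ and $\ell''$ are comparable to $\ell(a)$, by (B.3), (B.4) and Assumption 2.1(iii). Thus $\ell(a)-\ell(b)\le C\ell(a)d$, and
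$$\Gamma(a,b):=\frac{\ell(a)+\ell(b)}2-\ell\Big(\frac{a+b}2\Big)=\frac12\int_a^b\min(y-a,b-y)\,\ell''(y)\,dy\ge\frac{\ell(a)d^2}C .$$
It follows that $|\ell(a)-\ell(b)|^2\le C(\ell(a)+\ell(b))\Gamma(a,b)$ for all real $a,b$. The strategy $(\pi^n+\pi^m)/2$ is admissible, so the Cauchy–Schwarz inequality gives
$$\big(\mathbb E_t|\ell(\Xi^n)-\ell(\Xi^m)|\big)^2\le Ck\,(J_n+J_m-2J)\quad\text{on }\Omega_k,\qquad n,m\ge k.$$
Hence $(\ell(\Xi^n))_{n\ge k}$ is Cauchy in $L^1(\Omega_k)$ for each $k$. Keep the sets $\Omega_k$ and pass to a rapidly convergent subsequence. We may then assume that $\ell(\Xi^n)$ converges a.s. and that
$$\sup_{n\ge k}\ell(\Xi^n)\ \text{ is integrable on }\Omega_k,\qquad k\ge1.\tag{C.3}$$
So $\Xi^n\to\Xi$ a.s. for some $\Xi$ with values in $(-\infty,\infty]$, and $\mathbb E_t\ell(\Xi)=J$.

The version of (B.3) for $|U|$ gives $x^-\le C_u(\log^+\ell(x)+|\log\ell(0)|)$. Also $\log\ell(0)\in L^2$, by Lemma B.2 and (B.4). Therefore $\sup_{n\ge k}(\Xi^n)^-$ is square integrable on $\Omega_k$, and so it is $\mathbb Q^0$-integrable there. Put $\underline X_s=\liminf_nX^n_s$. Fatou's lemma and (A.3) yield
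$$\mathbb E^0_s\,\Xi\le\underline X_s+\mathbb E^0_sP,\qquad t\le s\le T.\tag{C.4}$$
Taking $s=t$ shows that $\Xi$ is finite.

*Step 2. The state price density.* If $h$ and $G^h_{t,\cdot}$ are bounded, then $\mathbb E_t\ell(\Xi^n+G^h_{t,T})\ge J$. By (C.3) and dominated convergence, this remains true with $\Xi$ in place of $\Xi^n$. Lemma B.4 gives
$$D_s:=\mathbb E_sU_x(T,\Xi)=\eta M^{t,q}_s .$$
Put $\Xi_s=I(s,D_s)$, so that $\Xi_T=\Xi$.

*Step 3. A bound on intermediate wealth.* Fix $s\in[t,T]$, a rational $x$ and $h\in\mathcal A_{[s,T]}$. Put $V=\mathbb E_s\ell(x+G^h_{s,T}+P)$. Modify $\pi^n$ by switching to $h$ at time $s$ on the event $\{X^n_s\ge x,\ V<\mathbb E_s\ell(\Xi^n)\}$. The new strategy is admissible and $\ell$ is decreasing, so
$$\mathbb E_t\Big[\mathbf 1_{\{X_s^n\ge x\}}\big(\mathbb E_s\ell(\Xi^n)-V\big)^+\Big]\le J_n-J\quad\text{on }\Omega_k,\qquad n\ge k.$$
By Fatou's lemma, $\mathbb E_s\ell(\Xi)\le V$ on $\{\underline X_s>x\}$. Take the essential infimum over $h$, and use (3.6) and (B.4). On the same event,
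$$C_lU_x(s,\Xi_s)\le\mathbb E_s\ell(\Xi)\le-u^P(s,x)\le C_uU_x(s,x+\mathbb E_sP-K).$$
By (B.3), this implies $x+\mathbb E_sP-K\le\Xi_s+\kappa$. Since $x$ was an arbitrary rational,
$$\underline X_s+\mathbb E_sP\le\Xi_s+K+\kappa.$$
The Cauchy–Schwarz inequality gives $|\mathbb E^0_sP-\mathbb E_sP|\le C\|P\|_{BMO}$. Combining these bounds with (C.4), we obtain
$$\mathbb E^0_s[\Xi-\Xi_s]\le C.\tag{C.5}$$

*Step 4. The dual control is in BMO.* Apply (B.5) with $\zeta=\Xi_s$, so that $m=M^{s,q}_T$. We have $(\log^+m)^2\le m$ and $\mathbb E_sm=1$. The Cauchy–Schwarz inequality and Lemma B.2 give
$$\mathbb E^0_s\big[\log^+m+\Lambda_s(\Xi_s)\big]\le C.$$
The first inequality in (B.5) now bounds $\mathbb E^0_s(\Xi-\Xi_s)^-$. Then (C.5) bounds $\mathbb E^0_s(\Xi-\Xi_s)^+$, and the second inequality in (B.5) gives $\mathbb E^0_s(\log m)^-\le C$.

The process $N=M^{s,q}/M^{s,0}$ is a $\mathbb Q^0$-martingale, because $M^{s,q}$ is a $\mathbb P$-martingale. It is the stochastic exponential of $-\int_s^\cdot q\,dW^2$, and $W^2$ is a $\mathbb Q^0$-Brownian motion. Let $\sigma_n$ be the first time that $\int_s^\cdot q^2dr$ reaches $n$. By Jensen's inequality,
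$$\frac12\,\mathbb E^0_s\int_s^{\sigma_n}q_r^2\,dr=\mathbb E^0_s[-\log N_{\sigma_n}]\le\mathbb E^0_s[-\log N_T]\le\mathbb E^0_s\big[(\log m)^-+\log M^{s,0}_T\big]\le C.$$
Letting $n\to\infty$ bounds the BMO norm of $q$ under $\mathbb Q^0$. By Appendix A, $\|q\|_{BMO}\le C$.

*Step 5. The limit is attained by a BMO strategy.* Put $g=\Xi-\xi-P$ and $g_n=G^{\pi^n}_{t,T}$, so that $g_n\to g$ a.s. The variable $g$ differs from $(\Xi-\Xi_s)-(P-\mathbb E_sP)$ by an $\mathcal F_s$-measurable term. By (B.5), Lemma B.2 and Step 4, the latter variable has bounded $\mathcal F_s$-conditional moments of every order. Hölder's inequality and (A.2) give
$$\mathbb E^q_s|g-\mathbb E^q_sg|^2\le C,\qquad t\le s\le T.\tag{C.6}$$

We claim that $\mathbb E^q_t|g-g_n|\to0$. For $\varepsilon\in(0,1)$, the strategies $(1-\varepsilon)\pi^n+\varepsilon\pi^k$ are admissible. Letting $n\to\infty$ and using (C.3), we get
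$$\mathbb E_t\Big[\frac{\ell(\Xi+\varepsilon(\Xi^k-\Xi))-\ell(\Xi)}\varepsilon\Big]\ge0\quad\text{on }\Omega_k.$$
The quotient is at most $\ell(\Xi^k)$, and it decreases to $D_T(g-g_k)$ as $\varepsilon\downarrow0$. Monotone convergence and (A.3) give $\mathbb E^q_tg\ge0$ on each $\Omega_k$, hence a.s.

Convexity also gives $D_T(g-g_n)^+\le\ell(\Xi^n)$. By (C.3) and dominated convergence, $\mathbb E^q_t(g-g_n)^+\to0$. The claim follows from
$$\mathbb E^q_t|g-g_n|=2\,\mathbb E^q_t(g-g_n)^+-\mathbb E^q_tg\le2\,\mathbb E^q_t(g-g_n)^+ .$$

In particular, $\mathbb E^q_tg=0$. By (C.6) and martingale representation,
$$g=G^\pi_{t,T}+\int_t^T\phi_r\,dW_r^{2,q},$$
where $\pi$ and $\phi$ have BMO norms at most $C$ under $\mathbb Q^q$, and hence under $\mathbb P$.

Let $\sigma$ be the first time that $|\int_t^\cdot\phi\,dW^{2,q}|$ reaches a given level, and put $H=\int_t^\sigma\phi\,dW^{2,q}$. Then $H$ is bounded, and $\mathbb E^q_t[g_nH]=0$ by orthogonality. The claim gives
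$$\mathbb E^q_t\int_t^\sigma\phi_r^2\,dr=\mathbb E^q_t[gH]=0.$$
Hence $\phi=0$ and $\Xi=\xi+G^\pi_{t,T}+P$, which is (B.1).

By Lemma B.1, system (3.3) has a solution with $\|Z\|_{BMO}\le C$. The constants in Steps 3 to 5 depend only on the quantities listed in the theorem. The estimate on $Y$ follows from Lemma B.3, and by Theorem 3.2(ii) there is no other admissible solution. ∎

#### C.3 Proof of Proposition 4.2

*Step 1. From a decomposition to (4.2).* Suppose that (4.1) holds. By the energy inequality, each of its four terms is in $BMO$, so $P\in BMO$. Moreover,
$$P-\mathbb E_sP-\int_s^Th_r\,dW_r^1\ge-2\|B\|_\infty-\|A\|_*-(L_T-L_s).$$
The energy inequality gives (4.2), with $-h$ in place of $h$, whenever $\gamma\|L\|_*<1$. Thus (4.2) can be satisfied for every $\gamma<1/\lambda(P)$.

*Step 2. From (4.2) to a decomposition.* Let $P\in BMO$ satisfy (4.2). Put
$$H=P+\int_0^Th_r\,dW_r^1,\qquad V_s=-\log\mathbb E_se^{-\gamma H}.$$
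Then $V$ is continuous, $e^{-V}$ is a martingale and $V_T=\gamma H$. By (4.2) and Jensen's inequality, $\gamma\mathbb E_sH-C\le V_s\le\gamma\mathbb E_sH$. Hence
$$\mathbb E_s[V_\sigma-V_s]\le C\quad\text{for every stopping time }\sigma\in[s,T].\tag{C.7}$$

Fix $b>0$. The Skorokhod map on $[0,b]$ (see [14]) provides continuous, adapted, nondecreasing processes $A$ and $L$, starting from zero, such that
$$\rho:=V-V_0+L-A\in[0,b].$$
The process $L$ increases only when $\rho=0$, and $A$ increases only when $\rho=b$. Since $e^{-\rho}=e^{-V}e^{V_0-L+A}$, the product rule shows that $e^{-\rho}+L-e^{-b}A$ is a local martingale.

Let $\sigma$ be the first time after $s$ at which $A+L$ has increased by $n$. The increments of this local martingale on $[s,\sigma]$ are bounded, so
$$\mathbb E_s[L_\sigma-L_s]\le1+e^{-b}\,\mathbb E_s[A_\sigma-A_s].$$
The definition of $\rho$ and (C.7) give
$$\mathbb E_s[A_\sigma-A_s]\le C+b+\mathbb E_s[L_\sigma-L_s].$$
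Combine these inequalities and let $n\to\infty$. Then $A,L\in\mathcal I$ and
$$\|L\|_*\le\frac{1+e^{-b}(C+b)}{1-e^{-b}},$$
where $C$ does not depend on $b$. The identity $\gamma H=V_0+\rho_T+A_T-L_T$ gives a decomposition (4.1) with liability stream $L/\gamma$. Letting $b\to\infty$ yields $\lambda(P)\le1/\gamma$. Together with Step 1, this proves the formula for $1/\lambda(P)$.

*Step 3. The bound by the BMO norm.* Let $P\in BMO$ and $N_s=\mathbb E_sP$. The stochastic exponential of $-2\gamma N$ is a supermartingale, so the Cauchy–Schwarz inequality gives
$$\mathbb E_se^{-\gamma(N_T-N_s)}\le\big(\mathbb E_se^{2\gamma^2(\langle N\rangle_T-\langle N\rangle_s)}\big)^{1/2}.$$
By the energy inequality, (4.2) holds with $h=0$ whenever $2\gamma^2\|P\|_{BMO}^2<1$. Step 2 gives $\lambda(P)\le\sqrt2\,\|P\|_{BMO}$. ∎

#### C.4 Proof of Theorem 4.3

**Part (i).** By Proposition 4.2, $P\in BMO$. Choose $\gamma_T<\gamma<\gamma'<1/\lambda(P)$, and choose $h$ so that (4.2) holds with exponent $\gamma'$. Given $(t,x)$, put $\zeta=x+\mathbb E_tP$ and $\Delta=P-\mathbb E_tP+G^h_{t,T}$. By (B.4) and the definition of $\gamma_T$,
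$$|U(T,\zeta+\Delta)|\le Ce^{\gamma\Delta^-}U_x(T,\zeta)\le Ce^{\gamma\Delta^-+\Lambda_t(\zeta)}|U(t,\zeta)|.$$
Hölder's inequality, (4.2), (A.1) and Lemma B.2 give $\mathbb E_te^{\gamma\Delta^-+\Lambda_t(\zeta)}\le C$. Hence
$$-u^P(t,x)\le C|U(t,\zeta)|\le|U(t,\zeta-K)|$$
for a large constant $K$. This is (3.6), so $P$ is regular by Theorem 3.3.

**Part (ii).** Suppose that an admissible solution exists on $[0,T]$. Lemma B.3 gives $P\in BMO$. Together with (B.5) and (B.6), it also gives
$$\Big(P-\mathbb E_sP+\int_s^T\pi_r\,dW^1_r\Big)^-\le C+C_u\log^+M^{s,q}_T+C_u\Lambda_s(X_s+Y_s)+\int_s^T|\pi_r\theta_r|\,dr.$$
Let $p>1$ be as in (A.2). By Hölder's inequality, Lemma B.2 and (A.1), condition (4.2) holds with $h=\pi$ for every $\gamma<p/C_u$. Hence $\lambda(P)\le C_u/p<C_u$.

**Part (iii).** Let $P$ be regular. We show that $P$ is also regular for the exponential criterion $U^{\gamma_0}$ in (2.2). Part (ii), applied to that criterion, then gives $\lambda(P)<1/\gamma_0$.

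By regularity, (A.2) holds with the same $p>1$ and $C$ for all admissible solutions. Fix
$$1<p'<p,\qquad0<\gamma<\gamma'<\gamma_0,\qquad\text{with }p'\gamma>\gamma_0.$$
Fix $t$, and write $\psi_s(x)=\log U_x(s,x)$.

*Step 1. Wealth levels with high risk aversion.* The deterministic function $\psi_0(x-y)-\psi_0(x)-\gamma'y$ is unbounded above on $\mathbb R\times[0,\infty)$, because $\gamma'<\gamma_0$. It is also at most $y/C_l$. Rounding $y$ up, we find reals $x_j$ and integers $n_j\ge j^2$ such that
$$\psi_0(x_j-n_j)-\psi_0(x_j)\ge\gamma'n_j.$$
Lemma B.2 gives $\mathbb E|\psi_t(x)-\psi_0(x)|\le\mathbb E[\Lambda_t(x)+\Lambda_0(x)]\le C$ for all $x$. Since $\sum_j1/n_j<\infty$, it follows that
$$\liminf_{j\to\infty}\frac{\psi_t(x_j-n_j)-\psi_t(x_j)}{n_j}\ge\gamma'\quad\text{a.s.}\tag{C.8}$$

We now use a discrete rising-sun argument. Fix $n$, and call $x$ *good* if
$$\psi_t(x-k)-\psi_t(x)\ge\gamma k\qquad\text{for }k=1,\dots,n.$$
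Suppose that, for some $\omega$, none of the points $x_j-i$, with integers $j\ge1$ and $i\ge0$, is good. Starting from $x_j$, we can then move down repeatedly by integer steps $k\le n$, each of which raises $\psi_t$ by less than $\gamma k$. Stop on reaching or passing $x_j-n_j$. Since $\psi_t$ is decreasing,
$$\psi_t(x_j-n_j)-\psi_t(x_j)\le\gamma(n_j+n)\qquad\text{for every }j.$$
By (C.8), this happens only on a null set. Choosing the first good point in a fixed enumeration gives a good point $\zeta_n\in L^0(\mathcal F_t)$.

*Step 2. A tail estimate.* Start (3.3) from $\xi=\zeta_n-\mathbb E_tP$, and let $\pi^n,q^n$ be the controls of the admissible solution. Put $\Delta_n=P-\mathbb E_tP+G^{\pi^n}_{t,T}$. Then $D_T=U_x(T,\zeta_n+\Delta_n)$. Lemma B.3 and (B.3) give $D_t\le CU_x(t,\zeta_n)$. Hence, for $1\le k\le n$,
$$M_T^{t,q^n}\ge\frac{U_x(T,\zeta_n-k)}{CU_x(t,\zeta_n)}\ge C^{-1}e^{\gamma k-\Lambda_t(\zeta_n-k)}\quad\text{on }\{\Delta_n\le-k\}.$$
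Markov's and Hölder's inequalities, with (A.2) and Lemma B.2, give
$$\mathbb P(\Delta_n\le-k\,|\,\mathcal F_t)\le Ce^{-p'\gamma k},\qquad1\le k\le n.$$
Since $p'\gamma>\gamma_0$, summation over $k$ yields
$$\mathbb E_t\exp\big(\gamma_0(\Delta_n^-\wedge n)\big)\le C,\tag{C.9}$$
with $C$ independent of $n$ and $t$.

*Step 3. Passage to the limit.* The $\pi^n$ are bounded in BMO, so the $\Delta_n$ are bounded in $L^2$. Thus $r_n:=\Delta_n^--(\Delta_n^-\wedge n)$ satisfies $\mathbb Er_n\le\mathbb E\Delta_n^2/n\to0$.

By weak compactness and Mazur's lemma, suitable convex combinations of $\pi^n,\pi^{n+1},\dots$ converge in $L^2(ds\otimes d\mathbb P)$ to some $h$. The BMO bound is preserved by convex combinations and by this limit, so $h\in\mathcal A_{[t,T]}$. The same combinations of the $\Delta_n$ converge in $L^2$ to
$$\Delta=P-\mathbb E_tP+G^h_{t,T}.$$
The negative part of each combination is at most the corresponding combination of the variables $(\Delta_n^-\wedge n)+r_n$, and the contribution of the $r_n$ tends to zero in $L^1$. Convexity of the exponential, (C.9) and Fatou's lemma along a subsequence give $\mathbb E_te^{\gamma_0\Delta^-}\le C$.

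The constant is independent of $t$, and $\theta$ is bounded. Hence (3.6) holds for $U^{\gamma_0}$. Since $P\in BMO$, Theorem 3.3 shows that $P$ is regular for $U^{\gamma_0}$. ∎

#### C.5 Proof of Proposition 4.5

Let $t_0=1/4$. Let $N=1$ on $[0,t_0]$, and let $N$ be the stochastic exponential of $\int_{t_0}^\cdot(T-r)^{-1/2}dW^2_r$ on $[t_0,T)$. Then $N_s\to0$ as $s\uparrow T$, and we set $N_T=0$. Put $S_s=\log\sup_{r\le s}N_r$. Optional stopping gives
$$\mathbb P(S_T-S_s>y\,|\,\mathcal F_s)=N_se^{-S_s-y},\qquad y>0.$$
So $\|S\|_*\le1$, and $S_T$ is a standard exponential variable independent of $\mathcal F_{t_0}$. Define
$$H=|W^1_{t_0}|^2,\qquad\nu=e^H-1,\qquad P=-(S_T\wedge\nu).$$
The process $S\wedge\nu$ belongs to $\mathcal I$ and satisfies $\|S\wedge\nu\|_*\le1$. Hence $\lambda(P)\le1$, and $aP$ is regular for $0\le a<1$ by Theorem 4.3(i).

A direct computation gives $\mathbb E_{t_0}e^{-P}=1+\nu=e^H$. Let $\pi$ be admissible. Apply Jensen's inequality, first conditionally on $\mathcal F_{t_0}\vee\sigma(W^2)$ and then unconditionally:
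$$\mathbb Ee^{-G^\pi_{0,T}-P}\ge\mathbb Ee^{-G^\pi_{0,t_0}-P}=\mathbb Ee^{H-G^\pi_{0,t_0}}\ge e^{t_0}.$$
Equality requires $G^\pi_{0,t_0}=H-t_0$, that is, $\pi=2W^1$ on $[0,t_0]$. This process is not in BMO.

On the other hand, consider the strategy that replicates $H\wedge n-\mathbb E[H\wedge n]$ at $t_0$ and then stops trading. It is admissible, because its gains are bounded. Since $\mathbb Ee^H<\infty$, its expected loss tends to $e^{t_0}$ by dominated convergence. Thus $u^P(0,0)=-e^{1/4}$, and this value is not attained.

By Theorem 3.2(ii), $P$ is not regular. Theorem 4.3(i) then forces $\lambda(P)=1$. ∎

#### C.6 Proof of Corollary 5.1

Put $\hat\xi=I(t,\eta)-Y_t$. By (C.1) and Theorem 3.2(ii), every $\xi\in L^0(\mathcal F_t)$ satisfies
$$u^P(t,\xi)-\xi\eta\le u^P(t,\hat\xi)-\hat\xi\eta=\tilde u^P(t,\eta).$$
For the bounded variable $\xi=\hat\xi\,\mathbf 1_{\{|\hat\xi|\le n\}}$, equality holds on $\{|\hat\xi|\le n\}$. Letting $n\to\infty$ proves the dual representation, and Theorem 3.2(ii) identifies the minimizer.

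Since $\tilde U(t,\eta)=U(t,I(t,\eta))-\eta I(t,\eta)$, we obtain
$$F(t,P;\eta)-\tilde U(t,\eta)-\eta Y_t=\mathbb E_tU(T,I(T,D_T))-U(t,I(t,\eta)).$$
By (B.4), both $\mathbb E_tU(T,I(T,D_T))$ and $U(t,I(t,\eta))$ lie in $[-C_u\eta,-C_l\eta]$. This gives the estimate. ∎
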